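# Pinsker's constant for functions with jumps: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oudshoorn (1998) proved that finitely many unknown jumps do not change the exact asymptotics of the minimax $\mathbf L_2$-risk over a Sobolev class in Gaussian white noise. A short, self-contained proof of this theorem is given. Pinsker's filter is applied once, in the trigonometric basis, and is then corrected by least squares. The jumps need not be detected, and no boundary value problem is solved. The proof uses neither the separation of the jumps nor their minimal size.

*Key words:* Least squares; Minimax risk; Piecewise polynomials; Piecewise Sobolev class; Pinsker's constant

## 1 Introduction

Pinsker (1980) determined the asymptotic minimax risk, including the constant, for ellipsoids in Gaussian white noise. Sobolev classes without periodicity conditions were treated by Nussbaum (1985) and Golubev and Nussbaum (1990). Oudshoorn (1998) showed that the constant stays the same when the function has an unknown finite number of jumps.

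Her proof, the only one we know of, first estimates the number and positions of the jumps. On each estimated interval the signal is then expanded in the eigenfunctions of a boundary value problem of order $2m$. This requires error bounds for the jump detector, the eigenfunction asymptotics of Duistermaat (1995), bounds for linear and quadratic forms of the noise in a random basis, and a perturbation analysis of that basis.

We replace these steps by two elementary lemmas. The first says that the signal is a periodic Sobolev function, *with no increase of the Sobolev radius*, plus a piecewise polynomial. The second says that any estimator can be corrected by least squares over finitely many low-dimensional spaces, at a nearly parametric cost. The upper bound then follows from the triangle inequality. We also prove the lower bound, for which Oudshoorn refers to the literature.

The ingredients have a history. Subtracting a piecewise polynomial to speed up a Fourier series goes back to Krylov and Lanczos (see Eckhoff (1995)). For statistical uses of this idea see Eubank and Speckman (1990) and Efromovich (1999). For fixed knots our estimator has the form studied by Speckman (1988) in partial linear models, which was applied to change-points by Eubank and Speckman (1994) and Pein (2021).

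The second lemma is a variant of the usual basic inequality for least squares (cf. Birgé and Massart (2001)). Its closest relatives are the oracle inequalities for affine estimators of Dalalyan and Salmon (2012) and Bellec (2018, Theorem 2.1 and Proposition 3.1). Those results compare different smoothers, and rely on Stein's formula or on concentration of quadratic forms. Here there is only one smoother, so the candidates differ by non-random functions and neither tool is needed. Our contribution is the observation that this combination keeps the exact constant. None of the results just cited is used in the proof.

## 2 The model and main result

The observed process is

$$dX(t)=f(t)\,dt+\varepsilon\,d\mathcal W(t),\qquad t\in[0,1], \tag{2.1}$$

where $\mathcal W$ is a standard Wiener process and $\varepsilon>0$ is known. The initial value carries no information and is taken to be $0$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathbf L_2[0,1]$. For non-random $v\in\mathbf L_2$ put

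$$\xi(v)=\int_0^1 v\,d\mathcal W,\qquad X(v)=\int_0^1 v\,dX=\langle f,v\rangle+\varepsilon\,\xi(v).$$

For each $\varepsilon$ these maps are needed only on a fixed finite-dimensional space, on which we take linear versions of them.

Fix an integer $m\ge1$ and positive numbers $Q,B,L,\kappa$, with $\kappa\le 1$ so that the following class is not empty. The class $\Phi=\Phi_{B,\kappa,L}(m,Q)$ consists of the functions $f$ for which there are $S\ge0$ and points $0=b_0<\dots<b_{S+1}=1$ such that

**A1** $\sup_t|f(t)|<B$;

**A2** $f$ has $m$ derivatives on each interval $(b_j,b_{j+1})$, and $\sum_{j=0}^S\int_{b_j}^{b_{j+1}}(f^{(m)})^2\le Q$;

**A3** $b_{j+1}-b_j\ge\kappa$ for $0\le j\le S$, and $|f(b_j+)-f(b_j-)|\ge L$ for $1\le j\le S$.

Let $\Psi_K$ be the class defined by A1, A2 and $S\le K$. Condition A3 is used only through the inclusion $\Phi\subset\Psi_K$ for $K\ge1/\kappa$. The risk of an estimator $f^*$ and the minimax risk are

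$$R(f^*,f)=\mathbf E_f\|f^*-f\|^2,\qquad r_\varepsilon(\Phi)=\inf_{f^*}\sup_{f\in\Phi}R(f^*,f).$$

**Theorem 2.1** (Oudshoorn (1998)) *For all fixed $B,\kappa,L$,*

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-\frac{4m}{2m+1}}\,r_\varepsilon(\Phi)=\gamma(m,Q):=\big(Q(2m+1)\big)^{\frac1{2m+1}}\Big(\frac{m}{\pi(m+1)}\Big)^{\frac{2m}{2m+1}}. \tag{2.2}$$

*The limit is attained by an estimator that does not depend on $B$, $\kappa$ or $L$.*

Sections 2.1–2.3 introduce the ingredients and Section 2.4 combines them. The two lemmas and the lower bound are proved in Section 3. Limits are taken as $\varepsilon\to0$, and $x\sim y$ means $x/y\to1$.

### 2.1 The basis and a decomposition of the signal

We use the trigonometric basis: $\varphi_0=1$ and, for $k\ge1$, $\varphi_k(t)=\sqrt2\cos2\pi kt$ and $\varphi_{-k}(t)=\sqrt2\sin2\pi kt$. With $g_k=\langle g,\varphi_k\rangle$, the periodic Sobolev ellipsoid is

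$$\mathcal E=\Big\{g:\ \sum_{k\in\mathbb Z}(2\pi k)^{2m}g_k^2\le Q\Big\}.$$

Suppose that $g\in\mathcal E$ and $g_k=0$ for $|k|<J$, where $J\ge1$ is an integer. The Cauchy–Schwarz inequality and $\sum_{k\ge J}k^{-2}\le2/J$ give

$$\sup_t|g(t)|\le\sqrt2\sum_k|g_k|\le\Big(2Q\sum_{|k|\ge J}(2\pi k)^{-2}\Big)^{1/2}\le\sqrt{Q/J}. \tag{2.3}$$

For positive integers $n$ and $K$, let $\mathcal P_{n,K}$ be the set of piecewise polynomials of degree at most $m$ with at most $2K$ knots, all in $\{0,1/n,\dots,1\}$. No continuity is required at the knots. This set is a union of at most $M$ linear spaces of dimension at most $d$, where

$$M=(n+1)^{2K},\qquad d=(m+1)(2K+1). \tag{2.4}$$

**Lemma 2.2** *Every $f\in\Psi_K$ can be written as $f=g+q+w$, with*

$$g\in\mathcal E,\qquad q\in\mathcal P_{n,K},\qquad \|w\|\le(B+\sqrt Q)\sqrt{K/n}.$$

### 2.2 Optimal estimation of the periodic part

We recall the filter of Pinsker (1980). Define positive real numbers $N$, $c$ and tapering coefficients $h_k$ by

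$$(2N)^{2m+1}=\frac{Q(m+1)(2m+1)}{m\,\pi^{2m}\varepsilon^2},\qquad c=(2\pi N)^{-m},\qquad h_k=\big(1-|k/N|^m\big)_+ .$$

Thus $0\le1-h_k\le c\,|2\pi k|^m$, with equality on the right for $|k|\le N$. Since $N\to\infty$, convergence of Riemann sums on $[-1,1]$ yields

$$\varepsilon^2\sum_kh_k\sim\frac{2m\,\varepsilon^2N}{m+1}=\gamma(m,Q)\,\varepsilon^{\frac{4m}{2m+1}},\qquad
\varepsilon^2\sum_kh_k(1-h_k)\sim\frac{2m\,\varepsilon^2N}{(m+1)(2m+1)}=c^2Q. \tag{2.5}$$

Consequently

$$\rho_\varepsilon:=\varepsilon^2\sum_kh_k^2+c^2Q\sim\gamma(m,Q)\,\varepsilon^{\frac{4m}{2m+1}}. \tag{2.6}$$

Pinsker's estimator is $\widehat f=\sum_kh_kX(\varphi_k)\varphi_k$. For every $f\in\mathbf L_2$ its error is

$$\widehat f-f=\varepsilon\zeta-Df,\qquad\text{where}\quad \zeta=\sum_kh_k\,\xi(\varphi_k)\varphi_k,\quad Df=\sum_k(1-h_k)f_k\varphi_k. \tag{2.7}$$

The operator $D$ is linear and has norm at most $1$. For $g\in\mathcal E$,

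$$\mathbf E\|\varepsilon\zeta-Dg\|^2=\varepsilon^2\sum_kh_k^2+\sum_k(1-h_k)^2g_k^2\le\rho_\varepsilon. \tag{2.8}$$

In view of Lemma 2.2, it remains to remove the bias $Dq$ caused by the piecewise polynomial.

### 2.3 Correction by least squares

Let $V_1,\dots,V_M$ be non-random subspaces of $\mathbf L_2$ of dimension at most $d$, where $d\ge1$, and let $\mathcal V$ be their union. Given an arbitrary estimator $\widehat f$, put

$$\widetilde f=\widehat f+\widetilde v,\qquad \widetilde v\in\operatorname*{arg\,min}_{v\in\mathcal V}\big\{\|\widehat f+v\|^2-2X(v)\big\}. \tag{2.9}$$

On a space $V_i$ with orthonormal basis $(e_l)$ the minimiser is $\sum_l(X(e_l)-\langle\widehat f,e_l\rangle)e_l$. So $\widetilde v$ is the best of $M$ explicit candidates. Ties are broken by the smallest index $i$.

**Lemma 2.3** *For every $f\in\mathbf L_2$ and every non-random $v\in\mathcal V$,*

$$R(\widetilde f,f)^{1/2}\le R(\widehat f+v,f)^{1/2}+4\varepsilon\sqrt{d+\ln M}.$$

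### 2.4 The estimator and the proof of the theorem

Let $n=\lceil\varepsilon^{-2}\rceil$. Define $\widetilde f$ by (2.9), with Pinsker's estimator as $\widehat f$ and with

$$\mathcal V=\{Dq:\ q\in\mathcal P_{n,K}\}.$$

Since $D$ is linear, Lemma 2.3 applies with $M$ and $d$ from (2.4).

Take $f\in\Psi_K$ and write $f=g+q+w$ as in Lemma 2.2. By (2.7), the choice $v=Dq$ gives

$$\widehat f+v-f=(\varepsilon\zeta-Dg)-Dw.$$

By (2.8) and the triangle inequality, $R(\widehat f+v,f)^{1/2}\le\rho_\varepsilon^{1/2}+\|w\|$. Lemma 2.3 therefore shows that, for all $\varepsilon$ and $K$,

$$\sup_{f\in\Psi_K}R(\widetilde f,f)^{1/2}\le\rho_\varepsilon^{1/2}+\varepsilon(B+\sqrt Q)\sqrt K+4\varepsilon\sqrt{(m+1)(2K+1)+2K\ln(n+1)}. \tag{2.10}$$

Now choose $K=\lceil\ln(n+1)\rceil$. Then $\widetilde f$ depends only on the data and on $m$, $Q$, $\varepsilon$, and $\Phi\subset\Psi_K$ for small $\varepsilon$. The last two terms of (2.10) are $O(\varepsilon\ln\varepsilon^{-1})=o(\varepsilon^{2m/(2m+1)})$. Hence, by (2.6),

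$$\sup_{f\in\Phi}R(\widetilde f,f)\le\gamma(m,Q)\,\varepsilon^{\frac{4m}{2m+1}}(1+o(1)).$$

Together with the lower bound

$$r_\varepsilon(\Phi)\ge\gamma(m,Q)\,\varepsilon^{\frac{4m}{2m+1}}(1+o(1)), \tag{2.11}$$

this proves Theorem 2.1.

The proof of (2.11) uses only functions without jumps. So (2.10) also gives (2.2) with $\Psi_K$ in place of $\Phi$, whenever $K=K(\varepsilon)=o\big(\varepsilon^{-2/(2m+1)}/\ln\varepsilon^{-1}\big)$. The jumps may thus be arbitrarily small, arbitrarily close, and growing in number.

## 3 Proofs

**Proof of Lemma 2.2**

Let $u=f^{(m)}$, defined outside the points $b_j$, and let $u_0=\int_0^1u$. Starting from $u-u_0$, take $m$ times in succession the primitive that has mean zero, and call the result $g$. Each integrand has mean zero, so each primitive takes equal values at $0$ and $1$. Integration by parts and Parseval's identity give

$$\sum_k(2\pi k)^{2m}g_k^2=\|u-u_0\|^2\le\|u\|^2\le Q.$$

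Hence $g\in\mathcal E$. As $g_0=0$, (2.3) with $J=1$ shows that $|g|\le\sqrt Q$.

Put $p=f-g$, so that $|p|\le B+\sqrt Q$. On each interval $(b_j,b_{j+1})$ the function $f^{(m-1)}$ is everywhere differentiable with integrable derivative, and is therefore absolutely continuous (Rudin (1987), Theorem 7.21). Thus $p^{(m-1)}$ is absolutely continuous there, with derivative $u_0$ almost everywhere. It follows that $p$ is a polynomial of degree at most $m$ on each of these intervals.

Let $U$ be the union of the cells $[i/n,(i+1)/n)$ that contain one of $b_1,\dots,b_S$. There are at most $K$ such cells. Set $w=p\,\mathbf 1_U$ and $q=p-w$. Then $q\in\mathcal P_{n,K}$, with the endpoints of these cells as knots, and $\|w\|^2\le(B+\sqrt Q)^2K/n$. $\square$

**Proof of Lemma 2.3**

The criterion in (2.9) equals

$$\|\widehat f+v-f\|^2-2\varepsilon\,\xi(v)+\big(2\langle\widehat f,f\rangle-\|f\|^2\big),$$

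and the term in brackets does not depend on $v$. Now fix $v\in\mathcal V$ and define

$$Z_i=\sup\{\xi(x):\ x\in V_i+\mathbb Rv,\ \|x\|\le1\},\qquad Z=\max_{i\le M}Z_i.$$

Write $\alpha=\|\widetilde f-f\|$ and $\beta=\|\widehat f+v-f\|$. Since $\widetilde v$ minimises the criterion,

$$\alpha^2-\beta^2\le2\varepsilon\,\xi(\widetilde v-v)\le2\varepsilon Z\,\|\widetilde v-v\|\le2\varepsilon Z(\alpha+\beta).$$

Hence $\alpha\le\beta+2\varepsilon Z$.

Each $Z_i^2$ is chi-squared with at most $d+1$ degrees of freedom, so $\mathbf Ee^{Z_i^2/4}\le2^{(d+1)/2}$. We bound the maximum by Jensen's inequality, a standard step that Oudshoorn (1998) also uses:

$$\mathbf EZ^2\le4\ln\sum_{i\le M}\mathbf Ee^{Z_i^2/4}\le4(d+\ln M).$$

Minkowski's inequality, applied to $\alpha\le\beta+2\varepsilon Z$, completes the proof. $\square$

**Proof of (2.11)**

We use the Gaussian prior of Pinsker (1980), leaving out the lowest frequencies in order to meet A1. Fix $0<a<1$ and an integer $J>Q/B^2$. In this proof all sums run over $J\le|k|<N$. Only $2J-1$ bounded terms are dropped from the sums in (2.5), so (2.5) remains valid. Let

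$$f=\sum\theta_k\varphi_k,\qquad \theta_k\ \text{distributed as}\ \mathcal N(0,\sigma_k^2),\qquad\sigma_k^2=\frac{a\,\varepsilon^2h_k}{1-h_k},$$

where the $\theta_k$ are independent of each other and of $\mathcal W$.

First we show that $f\in\Phi$ with probability tending to one. The variable

$$T=\|f^{(m)}\|^2=c^{-2}\sum(1-h_k)^2\theta_k^2$$

is a weighted sum of independent $\chi_1^2$ variables. Its weights are $a\,c^{-2}\varepsilon^2h_k(1-h_k)$. By (2.5) they are uniformly $O(1/N)$ and their sum tends to $aQ$. Thus $\mathbf ET\to aQ$ and $\operatorname{Var}T\to0$, so that $\delta:=\mathbf P\{T>Q\}\to0$. On the event $G=\{T\le Q\}$ we have $f\in\mathcal E$, and (2.3) gives $\sup|f|\le\sqrt{Q/J}<B$. Hence $f\in\Phi$ on $G$, with $S=0$.

Next, $f$ and $X$ are jointly Gaussian, so $\eta=f-\mathbf E(f\mid X)=\sum\eta_k\varphi_k$ is independent of $X$. The $\eta_k$ are independent centred normal variables with variances

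$$s_k=\frac{\varepsilon^2\sigma_k^2}{\varepsilon^2+\sigma_k^2}=\frac{a\,\varepsilon^2h_k}{1-h_k+ah_k},\qquad\text{so that}\qquad a\,\varepsilon^2h_k\le s_k\le\varepsilon^2.$$

For any estimator $f^*$ we can write $f-f^*=\eta+\lambda e$, where the number $\lambda$ and the unit vector $e\in\mathbf L_2$ are functions of $X$. Minimising over $\lambda$ gives

$$\|f-f^*\|^2\ge\|\eta\|^2-\langle\eta,e\rangle^2.$$

By independence, $\mathbf E\langle\eta,e\rangle^2\le\max_ks_k\le\varepsilon^2$. By the Cauchy–Schwarz inequality, $\mathbf E\,\eta_k^2\mathbf 1_{G^c}\le s_k\sqrt{3\delta}$. Since $G$ depends only on $f$, we conclude that

$$\sup_{f\in\Phi}R(f^*,f)\ \ge\ \mathbf E\,\|f-f^*\|^2\mathbf 1_G\ \ge\ \big(1-\sqrt{3\delta}\big)\sum s_k-\varepsilon^2.$$

The right-hand side does not depend on $f^*$, and by (2.5) it is at least $a\,\gamma(m,Q)\,\varepsilon^{4m/(2m+1)}(1+o(1))$. As $a<1$ was arbitrary, (2.11) follows. $\square$

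## References

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist. 46*, 30–59. arXiv:1410.0346.

Birgé, L. and P. Massart (2001). Gaussian model selection. *J. Eur. Math. Soc. 3*, 203–268.

Dalalyan, A. S. and J. Salmon (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist. 40*, 2327–2355. arXiv:1104.3969.

Duistermaat, J. J. (1995). The Sturm–Liouville problem for the operator $(-d^2/dx^2)^m$, with Neumann or Dirichlet boundary conditions. Technical Report 899, Department of Mathematics, University of Utrecht.

Eckhoff, K. S. (1995). Accurate reconstructions of functions of finite regularity from truncated Fourier series expansions. *Math. Comp. 64*, 671–690.

Efromovich, S. (1999). *Nonparametric Curve Estimation: Methods, Theory, and Applications.* Springer, New York.

Eubank, R. L. and P. Speckman (1990). Curve fitting by polynomial-trigonometric regression. *Biometrika 77*, 1–9.

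Eubank, R. L. and P. Speckman (1994). Nonparametric estimation of functions with jump discontinuities. In *Change-point Problems*, IMS Lecture Notes Monogr. Ser. 23, 130–144.

Golubev, G. K. and M. Nussbaum (1990). A risk bound in Sobolev class regression. *Ann. Statist. 18*, 758–778.

Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist. 13*, 984–997.

Oudshoorn, C. G. M. (1998). Asymptotically minimax estimation of a function with jumps. *Bernoulli 4*, 15–33.

Pein, F. (2021). Change-point regression with a smooth additive disturbance. arXiv:2112.03878.

Pinsker, M. S. (1980). Optimal filtration of square-integrable signals in Gaussian noise. *Problems Inform. Transmission 16*, 120–133.

Rudin, W. (1987). *Real and Complex Analysis* (3rd ed.). McGraw-Hill, New York.

Speckman, P. (1988). Kernel smoothing in partial linear models. *J. Roy. Statist. Soc. Ser. B 50*, 413–436.
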